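# The Approximation Threshold of Purely Epistemic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a purely epistemic Markov decision process (EMDP), an agent pays for observations of a hidden state that never changes, and is rewarded for what it knows when it stops. Such problems are hard to solve exactly, or within a constant factor. We ask at which factor the hardness ends. We allow arbitrary stochastic observations, and rewards that pay for knowing that the state lies in one of several given sets. For instances of size $N$, the answer is
$$N^{\Theta(\log\log\log N/\log\log N)}.$$
With a small constant in the exponent, approximating the optimal expected loss is NP-hard under randomized polynomial-time reductions. With a large constant, it can be done in quasi-polynomial time.

## Introduction

Diagnosis, database querying and preference elicitation are planning problems in which actions serve only to gather information. Sabbadin, Lang and Ravoanjanahary (2007) isolated this class under the name of EMDPs. They showed that short-horizon policy existence is PSPACE-complete, and NP-complete when observations are reliable. They also used a reduction from set cover to place the optimization problem outside APX.

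Set cover, however, can account for no more than a logarithmic factor. An agent that cannot change the world also cannot make an irreversible mistake, so one may hope that a moderately larger budget makes planning easy. This raises a question: how much suboptimality must be accepted before EMDPs stop being NP-hard?

Write $\theta(N)=\log\log\log N/\log\log N$. We first show that the factor $N^{\gamma\theta(N)}$ is NP-hard for some constant $\gamma>0$. We then achieve the factor $N^{O(\theta(N))}$ in time $N^{O(\sqrt{\log N})}$.

Both results have the same origin. Against an agent that may overspend by a factor $N^{1/r}$, an EMDP can enforce a joint condition on $r^{\Theta(r)}$ of the agent's observations, and no more. Once this number is a large power of $\log N$, the condition can be the verification of a short proof of an NP statement. While it is a small power of $\log N$, the agent can plan by exhaustive search over small sets of observations.

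## Epistemic Markov Decision Processes

### Definition

**Definition 1** *An EMDP consists of the following data, all numbers being rational:*

- *finite sets $\mathcal S,\mathcal A,\mathcal O$ of states, actions and observations, and an initial belief state $b_0$;*
- *the probability $O(s,a,o)$ that action $a$ returns answer $o$ in state $s$;*
- *action costs $c(a)>0$;*
- *goals $X_1,\dots,X_q\subseteq\mathcal S$ with rewards $\alpha_i\ge0$, including the goal $\mathcal S$ with reward $0$.*

*Actions may be repeated, and their answers are independent given the state. Goal $X_i$ is* known *in belief state $b$ if $b(X_i)=1$. Stopping earns the largest reward of a known goal.*

This is the second family of rewards of Sabbadin et al. Singleton goals give their first family, that of state disambiguation (Conitzer & Sandholm 2003).

A *pair* is a couple $e=(a,o)$. It *refutes* $s$ if $O(s,a,o)=0$. A goal is known exactly when every initially possible state outside it has been refuted.

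**Example 1** *Let $\mathcal S=\{1,\dots,n\}$ and $X_d=\mathcal S\setminus\{d\}$. A single action returns a uniformly random state other than the true one. One step always makes some $X_d$ known, whereas a prescribed $X_d$ containing the true state takes $n-1$ steps on average. A good policy may thus have to let chance choose its goal.*

### Approximate policies

The *penalty* of goal $i$ is $\pi_i=\max_j\alpha_j-\alpha_i$. The *loss* of a run is its total action cost plus the least penalty of a goal known at the end. Minimizing expected loss is equivalent to maximizing expected utility. Since costs already put a price on time, we leave the horizon free: $\ell^*$ is the infimum of the expected loss over all finite-horizon policies.

Let $N=\max(|\mathcal S|,|\mathcal A||\mathcal O|,q,2)$. A *$\rho$-approximation algorithm* is a randomized program that reads an EMDP, chooses actions as the answers arrive, stops within a finite horizon, and has expected loss at most $\rho\ell^*$. Its running time is counted per action, up to a polynomial in the lengths of the input and of the history. In our hard instances all numbers have $O(\log N)$ bits.

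## Hardness of approximation

The reduction has two layers. We first build an EMDP whose goals can be reached cheaply only by solving a small constraint problem about the agent's own observations. We then take this constraint problem to be the verification of a short proof in the style of (Kilian 1992; Micali 2000), with noisy actions serving as a random hash function.

### Enforcing a constraint problem

**Definition 2** *Fix a set of* base actions, *each with a range of at least four answers. A* pattern *consists of:*

- slots *$g$, with nonempty finite domains $D_g$;*
- *a list of* incompatible *couples of values from distinct slots;*
- *for some values $u$, a pair $e(u)$ of a base action and an answer, which $u$* demands.

*A* solution *picks one value per slot, no two of them incompatible. A run* supports *the solution if it observes every pair that these values demand.*

**Definition 3** *Take a pattern with $r^r$ slots, $r\ge2$, and an integer $M\ge4$. Place the slots at the leaves of a complete $r$-ary tree of depth $r$. The associated EMDP is as follows, costs and rewards being specified later.*

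- ***Actions.*** *Besides the base actions, there are actions $\mathrm{seal}(g,u)$ for each leaf $g$ and $u\in D_g$, and $\mathrm{seal}(v,z)$ for each internal node $v$ and each vector $z\in[M]^r$ indexed by its children. Their range is $[M]$.*
- ***Claims.*** *A claim $(\lambda,u)$ consists of a value $u\in D_g$ and a labelling $\lambda$, by elements of $[M]$, of the path from the root to $g$. It is* contradicted *by the pairs $(\mathrm{seal}(g,u'),\lambda(g))$ with $u'\ne u$. It is also contradicted by the pairs $(\mathrm{seal}(v,z),\lambda(v))$ with $z_{v'}\ne\lambda(v')$, where $v'$ follows $v$ on the path.*
- ***States.*** *A state of the first kind is a claim $(\lambda,u)$ such that $u$ demands a pair. It is refuted by $e(u)$ and by the pairs contradicting the claim. A state of the second kind consists of two claims with the same root label and incompatible values. It is refuted by the pairs contradicting either claim.*
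- ***Probabilities.*** *The prior is uniform. Each action returns a uniformly random answer among those in its range that do not refute the true state.*
- ***Goals.*** *Besides $\mathcal S$, there is for each $d\in[M]$ a goal $X_d$, consisting of the states whose root label is not $d$.*

For any state and action, at most two answers in the range are excluded. Hence, from a range of size $R$, each answer has probability at most $2/R$.

**Lemma 1** *(a) Once a run supports a solution, at most $2r^r$ seal actions make some $X_d$ known, whatever their answers.*

*(b) If a run makes some $X_d$ known and its seal actions return pairwise distinct answers, then it supports a solution.*

**Proof** (a) Let $(u_g)$ be the solution. Perform $\mathrm{seal}(g,u_g)$ at each leaf. Moving upwards, perform $\mathrm{seal}(v,z)$ at each internal node, where $z$ lists the answers obtained at its children. Let $\lambda^*(v)$ be the answer at $v$, and $d$ the answer at the root.

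Consider an uncontradicted claim $(\lambda,u)$ with root label $d$. By induction down its path, $\lambda$ agrees with $\lambda^*$, and so $u=u_g$. A state of the first kind with root label $d$ is therefore either contradicted or refuted by $e(u_g)$. A state of the second kind with root label $d$ has a contradicted claim, since the $u_g$ are compatible. Thus $X_d$ is known.

(b) We define labels $\lambda^*$ and values $u_g$ from the top down, giving label $d$ to the root. At a node $v$, at most one observed seal pair has answer $\lambda^*(v)$. If there is one, its argument gives the labels of the children of $v$, or the value $u_v$ if $v$ is a leaf. Otherwise choose these arbitrarily.

No observed pair contradicts the claims formed from $\lambda^*$ and the $u_g$. Yet every state with root label $d$ is refuted. The states of the second kind show that no two of the $u_g$ are incompatible. Those of the first kind show that every demanded pair was observed. □

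### A small pattern for satisfiability

We use the PCP theorem (Arora & Safra 1998; Arora et al. 1998), amplified by taking conjunctions of clauses along expander walks of logarithmic length (Ajtai, Komlós & Szemerédi 1987).

**Proposition 1** *From a formula $\varphi$ one can compute, in polynomial time, a power of two $m\ge|\varphi|$ and a list of $L=m^{O(1)}$ constraints on $m$ Boolean variables, each reading $t=O(\log m)$ variables. If $\varphi$ is satisfiable, some assignment satisfies all the constraints. Otherwise every assignment satisfies at most a fraction $m^{-3}$ of them.*

By repeating the list, we may assume $L\ge m^5$. Place the variables at the leaves of a complete binary tree. The base actions have range $[L]$ and cost $1$. They are:

- $\mathrm{hash}(v,z)$, where $z$ is a bit if $v$ is a leaf, and $z\in[L]^2$ is indexed by the children of $v$ otherwise;
- $\mathrm{ask}(l)$ for $l\in[L]$, whose answer is read as the index of a constraint.

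The pattern has one *main slot*. Its values are the triples $(l,w,\sigma)$, where $\sigma\in\{0,1\}^t$ satisfies constraint $w$. Such a value demands $(\mathrm{ask}(l),w)$. (If there is no such triple, $\varphi$ is unsatisfiable.)

There is also a slot $(j,h)$ for each $1\le j\le t$ and $0\le h\le\log_2m$. Its values are the pairs $(\mathrm{hash}(v,z),l')$ with $v$ at depth $h$, each demanding itself. Two values are incompatible when they violate one of the following rules.

- **Main slot and $(j,h)$.** The node $v$ lies on the path to the $j$-th variable of $w$. If $v$ is the root then $l'=l$, and if $v$ is a leaf then $z=\sigma_j$.
- **Slots $(j,h)$ and $(j,h+1)$.** The lower node is a child of the upper one, and its answer is the corresponding entry of the upper argument.

There are $O(\log^2m)$ slots. Pad them with unconstrained slots up to $r^r$, for the least possible $r\ge2$. Then $r^r=(\log m)^{\Theta(1)}$ and $r=\Theta(1/\theta(m))$.

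Let $\mathcal P_\varphi$ be the EMDP of Definition 3 with $M=\lceil m^{1/r}\rceil$, cost $m$ for seal actions, and reward $m^2$ for each $X_d$. The domains have size $m^{O(1)}$, and $M^r\le2^rm$. So $\mathcal P_\varphi$ can be built in polynomial time, and $m\le N\le m^{O(1)}$.

**Lemma 2** *If $\varphi$ is satisfiable, then $\ell^*\le3r^rm$. Otherwise, any policy has probability $o(1)$ of making some $X_d$ known at total cost at most $mM^{1/3}$.*

**Proof** Suppose that an assignment satisfies all the constraints. Hash its bits at the leaves, and then hash the children's answers at each internal node. Perform $\mathrm{ask}(l)$, where $l$ is the answer at the root. These $2m$ actions support a solution, whatever their answers. Lemma 1(a) gives $\ell^*\le2m+2r^rm\le 3r^rm$.

Now let $\varphi$ be unsatisfiable. Fix the true state, and cut the policy off before its cost exceeds $mM^{1/3}$. It performs at most $M^{1/3}$ seal actions and at most $m^2$ base actions.

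Just before each execution of $\mathrm{ask}(l)$, we extract an assignment from the history. For each variable, walk towards its leaf, starting at the root with label $l$. At each node, take the earliest hash pair observed at that node whose answer is the current label. Its argument supplies the next label, or the value of the variable at the leaf. If there is no such pair, give the variable the value $0$.

Consider three events.

1. Two seal actions return the same answer. This has probability at most $M^{-1/3}$.
2. A hash action returns a label that has already occurred as a hash answer or in the argument of a base action. This has probability at most $m^2\cdot3m^2\cdot2/L\le6/m$.
3. An ask action returns a constraint satisfied by the assignment extracted just before it. This has probability at most $m^2\cdot2m^{-3}$.

Suppose that some $X_d$ becomes known and that the first two events do not occur. By Lemma 1(b), the run supports a solution. Let $(l,w,\sigma)$ be its main value, and consider an execution of $\mathrm{ask}(l)$ that returned $w$.

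Since the second event fails, each root pair of the solution was observed before this execution. For the same reason, each lower pair was observed before the pair above it, and all hash answers are distinct. The extraction therefore follows exactly the pairs of the solution, and agrees with $\sigma$ on the variables of $w$. So the third event occurs. □

**Proposition 2** *There is a constant $\gamma>0$ such that a polynomial-time $N^{\gamma\theta(N)}$-approximation algorithm for EMDPs would imply $\mathsf{NP}\subseteq\mathsf{BPP}$. A quasi-polynomial one would put $\mathsf{NP}$ in randomized quasi-polynomial time.*

**Proof** We have $N=m^{\Theta(1)}$ and $\theta(N)=\Theta(1/r)$. For small enough $\gamma$, the ratio on $\mathcal P_\varphi$ is therefore at most $M^{1/4}$.

Draw a state and simulate the algorithm, aborting before its cost exceeds $mM^{1/3}$. This takes at most $m^2$ actions. Accept if some $X_d$ is known.

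If $\varphi$ is unsatisfiable, we accept with probability $o(1)$. Otherwise the expected loss is at most $3r^rmM^{1/4}=o(mM^{1/3})$, since $M$ outgrows every power of $\log m$. By Markov's inequality, the loss is then at most $mM^{1/3}$ with probability $1-o(1)$. This is less than the penalty $m^2$ of the goal $\mathcal S$, so such a run is accepted. □

## Approximation in quasi-polynomial time

We now match Proposition 2. We will show that (i) after a period of greedy information gathering, answers behave as if they did not depend on the state, (ii) in that situation the success of a policy rests on a small set of pairs, and (iii) such a set can be obtained efficiently.

Fix an integer $r\ge1$ and put
$$k=(r+2)^r,\qquad y=rk+1,\qquad K=\max\big(\lceil N^{1/r}\rceil,\,16y^k\big).$$

We will twice use the following bound. If $\xi_1,\xi_2,\ldots\in[0,1]$ have conditional means, given the past, whose sum is at most $1/K$ on every run, then
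$$\Pr\Big[\sum_t\xi_t\ge z\Big]\le3K^{-z}.\tag{1}$$
Indeed, $E[K^{\xi_t}\mid\text{past}]\le\exp(K\,E[\xi_t\mid\text{past}])$. Hence $E[K^{\sum\xi_t}]\le\exp(1)$, and Markov's inequality applies.

### Freezing the belief state

In the *frozen model* of a belief state $b$, every execution of $a$ independently returns $o$ with probability $p(o|b,a)=\sum_sb(s)O(s,a,o)$. We write $Q$ for probabilities in this model. Policies are extended by stopping wherever they are undefined.

Let $I_b(a)$ be the mutual information, in nats, between the state and the answer to $a$ under $b$.

**Lemma 3** *Suppose that $I_b(a)\le2c(a)/\Lambda$ for all $a$. Take a possibly randomized finite-horizon policy with expected cost at most $C$ under $Q$. The laws of its run under $Q$ and in the EMDP started at $b$ are within total variation distance $4\sqrt{C/\Lambda}$.*

**Proof** Let $h_s(a)=1-\sum_o\sqrt{O(s,a,o)\,p(o|b,a)}$. By Jensen's inequality, the relative entropy of $O(s,a,\cdot)$ with respect to $p(\cdot|b,a)$ is at least $-2\ln(1-h_s(a))\ge2h_s(a)$. Hence $\sum_sb(s)h_s(a)\le c(a)/\Lambda$.

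Fix $s$ with $b(s)>0$, and let $\eta_s=E_Q\sum_th_s(a_t)$. Let $Z_t$ be the square root of the likelihood ratio of the first $t$ steps, under $s$ against $Q$. Then
$$E_Q[Z_{t+1}\mid\text{past},a_{t+1}]=Z_t\big(1-h_s(a_{t+1})\big).$$
Let $\tau$ be the first time at which $Z_t\ge2$, or the end of the run if there is none. We have $1-E_QZ_\tau\le2\eta_s$ and $E_QZ_\tau^2=1$, so $E_Q(Z_\tau-1)^2\le4\eta_s$.

On every run, $(1-Z_{\rm end}^2)_+\le2|Z_\tau-1|$. The distance between the laws under $s$ and under $Q$ is thus
$$E_Q(1-Z_{\rm end}^2)_+\le4\sqrt{\eta_s}.$$
Average over $s$, using concavity and $\sum_sb(s)\eta_s\le C/\Lambda$. □

### Success rests on few observations

In this subsection and the next, we fix $b$ and a budget $B>0$, and work under $Q$.

Goal $i$ is *affordable* if $\pi_i\le B$. For a set $T$ of pairs, let $Y_i(T)$ be the set of states $s\notin X_i$ with $b(s)>0$ that $T$ does not refute. A run *settles* $i$ if its pairs make this set empty. We call $(b,B)$ *promising* if some policy $\delta$, costing at most $B$ on every run, settles an affordable goal with probability at least $1/2$.

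Let $\kappa(a,s)$ be the probability that the answer to $a$ refutes $s$. For $Y\subseteq\mathcal S$, define
$$\mathrm{price}(Y)=\min\Big\{\sum_ac(a)x_a:\ x\ge0,\ \ \sum_ax_a\kappa(a,s)\ge1\text{ for all }s\in Y\Big\}.$$
The price is infinite if this linear program is infeasible. It is monotone and subadditive in $Y$.

**Lemma 4** *Every $Y$ has a subset $Y^\circ$ such that $\mathrm{price}(Y\setminus Y^\circ)\le2K^3B\log_2(2N)$ and, for every $a$,*
$$\sum_{s\in Y^\circ}\kappa(a,s)\le|Y^\circ|\,\frac{c(a)}{K^3B}.$$

**Proof** Start with $x=0$, and let $Y^\circ$ always denote the set of $s\in Y$ with $\sum_ax_a\kappa(a,s)<1$. While some $a$ violates the displayed inequality, raise $x_a$ until $Y^\circ$ loses a state.

The deficit $\sum_{s\in Y^\circ}(1-\sum_ax_a\kappa(a,s))$ is at most $|Y^\circ|$. It decreases by at least $|Y^\circ|/(K^3B)$ per unit of cost. So at most $2K^3B$ is spent while $|Y^\circ|$ lies in any one interval $[2^j,2^{j+1})$, and at most $\log_2(2N)$ such intervals occur. □

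Fix a choice of $Y^\circ$ for every $Y$, and put $\Delta=2rK^3\lceil\log_2(2N)\rceil$. A set $T$ of pairs is *sufficient* if $|T|\le k$ and $\mathrm{price}(Y_i(T))\le\Delta B$ for some affordable $i$.

**Lemma 5** *If $(b,B)$ is promising, then with probability at least $1/4$ the pairs observed by $\delta$ include a sufficient set.*

**Proof** Let $d_j=(r+2)^j$ and $z_j=(r+1)d_j$. Let $\mathcal F_0$ consist of the sets $Y_i(\emptyset)$. Let $\mathcal F_{j+1}$ consist of all sets obtained from some $Y^\circ$, with $Y\in\mathcal F_j$, by deleting the states refuted by a set of fewer than $z_j$ pairs. By induction, $|\mathcal F_j|\le N^{d_j}$.

Take $j<r$ and $Y\in\mathcal F_j$ with $Y^\circ\ne\emptyset$. Let $f_t$ be the fraction of $Y^\circ$ refuted by the $t$-th pair of the run, and let $\xi_t=\min(1,K^2f_t)$. By Lemma 4, the conditional means of the $\xi_t$ sum to at most $1/K$. By (1),
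$$Q\Big[\sum_t\xi_t\ge z_j\Big]\le3K^{-z_j}\le3N^{-d_j}/K.$$
The union of these events over all $j$ and $Y$ has probability at most $3r/K\le1/4$. So with probability at least $1/4$, the run avoids them all and settles an affordable goal $i$.

On such a run, put $Y^0=Y_i(\emptyset)$. Given $Y^j\in\mathcal F_j$, let $T_j$ consist of the observed pairs that each refute at least a fraction $K^{-2}$ of $(Y^j)^\circ$. Take $T_j=\emptyset$ if $(Y^j)^\circ$ is empty. Let $Y^{j+1}$ be the part of $(Y^j)^\circ$ that $T_j$ does not refute. Since $|T_j|<z_j$, we have $Y^{j+1}\in\mathcal F_{j+1}$.

The run refutes all of $(Y^j)^\circ$, and its pairs outside $T_j$ together refute a fraction less than $z_j/K^2\le1/K$. Thus $Y^{j+1}$ is empty or $|Y^{j+1}|<|Y^j|/K$. Since $K^r\ge N$, the set $Y^r$ is empty.

Let $T=\bigcup_{j<r}T_j$, so that $|T|\le\sum_{j<r}z_j=k-1$. Every state of $Y_i(T)$ lies in one of the $r$ sets $Y^j\setminus(Y^j)^\circ$. Lemma 4 gives $\mathrm{price}(Y_i(T))\le\Delta B$. □

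### Obtaining a sufficient set

Sufficient sets can be enumerated, but as in Example 1, each of them may be very unlikely. We therefore look for ways of obtaining some member of a whole family.

For each action with $c(a)\le B$, let $n_a=\lceil KB/c(a)\rceil$. A *batch* of $a$ consists of $n_a$ executions and costs at most $2KB$. Only such actions appear in the lists below.

We maintain a family $\mathcal M$, initially that of the inclusion-minimal sufficient sets. For a set $T$ of pairs and a list $\mathbf a=(a_1,\dots,a_j)$ with $|T|+j\le k$, define
$$W(T;\mathbf a)=n_{a_1}\cdots n_{a_j}\;Q\big[e_1,\dots,e_j\text{ are distinct, lie outside }T,\text{ and }T\cup\{e_1,\dots,e_j\}\in\mathcal M\big].$$
Here $e_i$ is the pair produced by an independent execution of $a_i$. For the empty list, $W$ is $0$ or $1$.

As long as some $W(T;\mathbf a)$ exceeds $1$, do the following.

1. Choose such a couple $(T,\mathbf a)$ with $\mathbf a$ as short as possible.
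2. Record $\mathbf a$ as the *recipe* of $T$.
3. Add $T$ to $\mathcal M$, and remove its strict supersets.

The chosen $T$ is a strict subset of a member of $\mathcal M$. So $\mathcal M$ remains an antichain, its upward closure grows, and no set is added twice. The whole computation takes time $N^{O(k)}$.

Call a set *ready* if it has ever belonged to $\mathcal M$. Every ready set is sufficient or has a recipe.

**Lemma 6** *Let $T$ have recipe $(a_1,\dots,a_j)$, and run a separate batch for each $a_i$. With probability at least $2^{-k}$, some of the resulting pairs extend $T$ to a strictly larger ready set.*

**Proof** Consider $\mathcal M$ and $W$ at the moment the recipe was recorded. Let $X$ count the ways of selecting one execution from each batch so that the event defining $W(T;\mathbf a)$ holds. Then $EX=W(T;\mathbf a)>1$.

Expand $EX^2$ according to the set $J$ of batches in which two selections coincide. The case $J=\emptyset$ contributes at most $(EX)^2$. For $J\ne\emptyset$, condition on the pairs $e_i$ of a successful first selection. The expected number of successful second selections is at most
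$$W\big(T\cup\{e_i:i\in J\};(a_i)_{i\notin J}\big),$$
which is at most $1$ because this list is shorter than the recipe. Hence $EX^2\le(EX)^2+(2^j-1)EX$, and $Q[X>0]\ge(EX)^2/EX^2\ge2^{-k}$. □

**Lemma 7** *If $(b,B)$ is promising, then the empty set is ready.*

**Proof** Suppose not, and consider the final $\mathcal M$ and $W$. The members of $\mathcal M$ are nonempty, $W\le1$ everywhere, and every sufficient set contains a member of $\mathcal M$. We show that $\delta$ observes a member of $\mathcal M$ with probability less than $1/4$, contradicting Lemma 5.

Let $E_t$ be the set of pairs observed by $\delta$ in its first $t$ steps. For $|T|+u+|\mathbf a|\le k$, put
$$W_u^t(T;\mathbf a)=\sum_{U\subseteq E_t\setminus T,\ |U|=u}W(T\cup U;\mathbf a).$$
Say that an *overflow* occurs when some $W_u^t(T;\mathbf a)$ exceeds $y^u$. This never happens for $u=0$. For $u\ge1$, these quantities start at $0$.

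Let $u\ge1$, and suppose that step $t+1$ performs $a$ and produces the pair $e$. Then $W_u^t(T;\mathbf a)$ is unchanged if $e\in E_t\cup T$, and otherwise increases by $W_{u-1}^t(T\cup\{e\};\mathbf a)$. By the definition of $W$,
$$W(T';a,\mathbf a)=n_a\sum_{o:\,(a,o)\notin T'}p(o|b,a)\,W(T'\cup\{(a,o)\};\mathbf a).$$
So the conditional mean of the increase is at most $W_{u-1}^t(T;a,\mathbf a)/n_a$.

Divide the increases by $y^{u-1}$. Up to and including the step of the first overflow, they lie in $[0,1]$. Their conditional means sum to at most $\sum_t1/n_{a_t}\le1/K$. By (1), a given triple $(u,T,\mathbf a)$ causes the first overflow with probability at most $3K^{-y}\le3N^{-k}/K$. There are at most $(k+1)^3N^k$ triples, so an overflow has probability at most $3(k+1)^3/K$.

As long as there has been no overflow, a step performing $a$ completes a member of $\mathcal M$ with conditional probability at most
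$$\sum_{u<k}W_u^t(\emptyset;a)/n_a\le ky^{k-1}/n_a.$$
Altogether, $\delta$ observes a member of $\mathcal M$ with probability at most
$$\frac{3(k+1)^3+ky^{k-1}}{K}<\frac{4y^k}{K}\le\frac14,$$
where we used $y\ge k+1$ and $k\ge3$. □

**Lemma 8** *There is an integer $\Gamma=O(K^4\log^2N)$ with the following property. In time $N^{O(k)}$ one can compute a finite-horizon policy whose expected cost is at most $\Gamma B$, both under $Q$ and in the EMDP. If $(b,B)$ is promising, this policy settles an affordable goal with $Q$-probability at least $7/8$.*

**Proof** If $\emptyset$ is not ready, do nothing. Otherwise start with $T=\emptyset$. While $T$ is not sufficient, try its recipe up to $k2^{k+2}$ times. Replace $T$ by a larger ready set when one is found, and give up if none is.

There are at most $k$ such rounds, with total cost at most $k^32^{k+3}KB$. By Lemma 6, we give up with probability at most $k\exp(-4k)\le1/16$.

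When $T$ is sufficient for goal $i$, let $x$ attain $\mathrm{price}(Y_i(T))$, and let $R=\lceil\ln(16N)\rceil$. Perform each action $a$ a total of $Rx_a$ times, rounded up or down independently so as to preserve the mean. The expected cost is at most $R\Delta B$.

A state $s\in Y_i(T)$ escapes refutation with probability at most $\exp(-R\sum_ax_a\kappa(a,s))\le1/(16N)$. So this last stage fails with probability at most $1/16$. Take $\Gamma=k^32^{k+3}K+R\Delta$. □

### The complete policy

**Proposition 3** *For every $r\ge1$ and $k=(r+2)^r$, EMDPs can be approximated within $O\big((N^{4/r}+k^{8k})\log^3N\big)$ in time $N^{O(k)}$. The implied constants are absolute.*

**Proof** Let $B_0=\min_ac(a)$. If stopping at once has loss at most $B_0$, it is optimal. Otherwise every run has loss at least $B_0$.

We proceed in phases $j=0,1,\dots$, with $B=B_j=2^jB_0$ and $\Lambda=1024\,\Gamma B$. A phase has three steps.

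1. While some action has $I_b(a)\ge c(a)/\Lambda$ in the current belief state $b$, perform one. This step may end as soon as $I_b(a)\le2c(a)/\Lambda$ for all $a$, so numerical estimates suffice. If its cost is about to exceed $8\Lambda\lceil\ln N\rceil$, skip to step 3.
2. Run the policy of Lemma 8 for the current $(b,B)$.
3. Stop if an affordable goal is known.

The horizon is finite, since each phase has bounded length and $\mathcal S$ eventually becomes affordable.

The expected information gained in step 1 is at most $\ln N$. Without the cutoff, its expected cost would thus be at most $\Lambda\ln N$. So step 2 is skipped with conditional probability at most $1/8$. If step 2 is reached with $(b,B)$ promising, Lemmas 3 and 8 show that it succeeds with probability at least $7/8-1/8=3/4$.

Take any finite-horizon policy $\delta^*$. Run it from $b_0$ on the same hidden state, with independent answers, and let $F$ be its loss. Given our own history at the start of step 2, the state has law $b$.

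Suppose that $\Pr[F\le B\mid\text{history}]\ge3/4$. Then $\delta^*$, cut off before its cost exceeds $B$, settles an affordable goal with probability at least $3/4$. By Lemma 3, it does so with probability at least $5/8$ under $Q$, so $(b,B)$ is promising. By Markov's inequality, the histories for which the supposition fails have total probability at most $4\Pr[F>B]$.

Let $u_j$ be the probability that phase $j$ begins. We have shown that
$$u_{j+1}\le\tfrac38u_j+4\Pr[F>B_j].$$
Put $U=\sum_jB_ju_j$. Since $\sum_jB_j\Pr[F>B_j]\le2EF$, we obtain $U\le B_0+\frac34U+16EF$, and so $U\le68EF$.

A phase that begins contributes $O(\Gamma B_j\log N)$ to the expected loss, including the penalty if we stop there. Our expected loss is therefore $O(\Gamma\log N)\,EF$. Finally, $K\le2N^{1/r}+16k^{2k}$. □

From Propositions 2 and 3 we obtain the threshold.

**Corollary 1** *EMDPs can be approximated within $N^{O(\theta(N))}$ in time $N^{O(\sqrt{\log N})}$. Hence, unless $\mathsf{NP}$ has randomized quasi-polynomial algorithms, the best ratio achievable in quasi-polynomial time is*
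$$N^{\Theta(\log\log\log N/\log\log N)}.$$

**Proof** For large $N$, take the largest $r$ with $(r+2)^r\le\sqrt{\log_2N}$. Then $r=\Theta(1/\theta(N))$, and $k^{8k}\log^3N=2^{O(\sqrt{\log N}\log\log N)}\le N^{1/r}$. Proposition 3 gives the upper bound, and Proposition 2 the lower bound. □

The exponent $r^{\Theta(r)}$ in the running time is also necessary. Assume the randomized exponential time hypothesis: for some $\beta>0$, no bounded-error algorithm decides 3SAT with $m$ clauses in time $O(2^{\beta m})$ (cf. Impagliazzo, Paturi & Zane 2001).

**Proposition 4** *Under this hypothesis, for every large fixed $r$, a polynomial-time $O(N^{1/(20r)})$-approximation algorithm has running time of degree $\Omega(r^r)$.*

**Proof** Split the clauses evenly into $r^r$ groups, one per slot. The values of a slot are the satisfying assignments of its group. Two values are incompatible if they disagree on a variable, and nothing is demanded. If a domain is empty or there are no incompatibilities, the formula is decided at once.

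Otherwise apply Definition 3 with $M=8^{\lceil m/r^{r+1}\rceil}$, unit costs and rewards $M$. Domains have size at most $M^r$. For large $m$ we thus have $N\le M^{5r}$, and the ratio is $O(M^{1/4})$.

By Lemma 1, a satisfiable formula gives $\ell^*\le2r^r$. For an unsatisfiable one, knowing some $X_d$ requires two equal answers, which has probability $o(1)$ within $M^{1/3}$ steps. Simulating $M^{1/3}$ steps therefore decides the formula. For an algorithm of degree $D$, this takes time $M^{O(r(D+1))}=2^{O((D+1)m/r^r)}$. □

## Concluding remarks

We have located the factor at which approximating EMDPs passes from NP-hard to quasi-polynomial time, up to a constant in the exponent. The hard instances have a uniform prior and two action costs. Their answers are drawn uniformly among those consistent with the state, as in (Conitzer & Sandholm 2003).

The closest earlier work, besides (Sabbadin, Lang & Ravoanjanahary 2007), concerns reliable observations. With singleton goals the optimal ratio is $\Theta(\log|\mathcal S|)$ (Chakaravarthy et al. 2011; Gupta, Nagarajan & Ravi 2017). Overlapping goals were studied as *decision region determination* by Javdani et al. (2014). Navidi, Kambadur and Nagarajan (2020) obtained the ratio $O(\log|\mathcal S|+\min(d,\omega\log d))$, where $d$ bounds the size of a goal and $\omega$ the number of goals containing a state. We know of no published superlogarithmic lower bound for explicitly represented EMDPs.

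Several of our tools are borrowed. The hash-and-ask layer is the construction of Kilian (1992) and Micali (2000), built on the trees of Merkle (1989), and its extraction argument follows Valiant (2008). Definition 3 is what allows a polynomial number of hidden states to act as the verifier.

Lemma 3 is a form of the chain rule for Hellinger distance (Jayram 2009). Lemma 5 is in the spirit of container arguments (Saxton & Thomason 2015). Lemma 6 uses the idea of spread families (Alweiss et al. 2021), and the induction in Lemma 7 adapts that of Kim and Vu (2000) to adaptively chosen samples. The doubling analysis is standard, and appears for instance in (Navidi, Kambadur & Nagarajan 2020).

Two questions remain open. Our algorithm uses the fact that rewards depend only on the support of the belief state, so it does not cover the entropy reward of Sabbadin et al. We also do not know the largest factor for which approximation is PSPACE-hard.
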